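# Blind Community Detection from Low-rank Excitations: Exponential Error Bounds and a Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the BlindCD method of Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie, which finds communities from the outputs of an unknown low-pass graph filter driven by low-rank inputs. Their main theorem bounds the $K$-means suboptimality by the error of an estimated eigenspace. We show that only the systematic part of this error matters to first order. On any graph with a small optimal $K$-means cost, the random part contributes a second-order term for sub-Gaussian signals and an exponentially small term for Gaussian signals. The first rate is optimal for BlindCD. The exponent in the second, including its constant, is worst-case optimal among all methods. Consequently, for Gaussian excitation matrices, $K$ equal communities on $N$ nodes and low-pass coefficient $\eta$, exact recovery has a sharp worst-case threshold at excitation rank $4(N/K)\eta^2\log N/(1-\eta^2)^2$.

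## 1 Introduction

Graph signal processing models data on a network as the output of a filter defined by the graph. When the edges are hidden and the filter is excited in only a few directions, the graph is hard to learn, but its communities may remain visible. Wai et al. [1] proposed to find them by running $K$-means on the leading eigenvectors of the sample covariance. Building on [2], their Theorem 1 bounds the suboptimality of this *blind community detection* (BlindCD) method by two eigenspace errors, one due to the excitation matrix and one due to sampling and noise.

Later work treated diffusions on block models [3] and partially observed signals [4]. Exact recovery was obtained in [5] for white, full-rank excitations, with a new planted partition graph for each sample. Related analyses cover clustering from filtered random vectors [6] and the subspace errors of random sketches [7, 8]. Finer results are known for mixture models, where spectral clustering has exponentially small error [9, 10, 11] and sharp recovery thresholds are available [12, 13]. See also [14] for Lloyd's algorithm under uniformly bounded perturbations, and [15] for exact block covariances.

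The mixture results require the clustered points to be cluster centers plus independent noise. Graph signals have this form when the noiseless output is constant on each community, and there our exponent agrees with the known one. In general, however, the Laplacian eigenvectors vary within communities, the excitation matrix distorts them, and the stop band of the filter correlates the nodes. To our knowledge, the guarantees available in this generality are all of first order in the eigenspace error.

This paper improves the order. Theorem 1 keeps the model and the performance measure of [1]. It reduces the sampling term to second order, and in the Gaussian case makes it exponentially small. If the excitation matrix is random, the same happens to the low-pass term. No block model, balance of community sizes, or bound on a condition number is assumed. Section 5 gives the corresponding lower bounds.

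Several ideas in the proofs have precedents. Matching cluster centers and adding a nearest-center step follow [9]. Rescaling by eigenvalue gaps is in the spirit of [16]. Gaussian concentration and symmetry were applied to spectral projectors in [17]. Swapping two labels is a standard converse technique, used for example in [13].

Sections 2 and 3 fix the setting, Section 4 gives the performance bounds, and Section 5 shows their limits. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\beta_k(\cdot)$ for the $k$th largest eigenvalue, and $e_i$ for a coordinate vector. For $N\times K$ matrices with orthonormal columns,
$$d(U,U')=\|(I-UU^\top)U'\|_F=\|UU^\top-U'U'^\top\|_F/\sqrt2$$
is a metric on their ranges. The positive constants $c,C$ may change from line to line. They depend only on the sub-Gaussian constant $\psi$ of Section 3.

## 2 Preliminaries

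### 2.1 Low-pass Graph Filters

Let $\mathcal L$ be the Laplacian of a weighted undirected graph on $N$ nodes. Let $V$ contain its orthonormal eigenvectors in order of increasing eigenvalue, and let $V_K$ be the first $K$ columns, $2\le K<N$. A graph filter is a polynomial in $\mathcal L$, written $H=V\,\mathrm{diag}(\tilde h)V^\top$. Put
$$h_0=\min_{k\le K}|\tilde h_k|,\qquad \eta=\frac{\max_{j>K}|\tilde h_j|}{h_0},\qquad \bar\eta^2=\max_i\sum_{j>K}\frac{\tilde h_j^2V_{ij}^2}{h_0^2}.$$
As in [1], $H$ is *low-pass* if $\eta<1$. The coefficient $\bar\eta\le\eta$ measures the stop-band energy reaching a single node.

### 2.2 Community Structure

Let $v_i$ be the $i$th row of $V_K$. For a partition $\mathcal C$ into at most $K$ parts, let $P_{\mathcal C}$ project onto the span of its indicator vectors. The spectral clustering objective is
$$F(\mathcal C)=\sum_k\sum_{i\in\mathcal C_k}\Big\|v_i-\frac1{|\mathcal C_k|}\sum_{j\in\mathcal C_k}v_j\Big\|^2=\|(I-P_{\mathcal C})V_K\|_F^2 .$$
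Fix a minimizer $\mathcal C^\star$ with $K$ nonempty parts. Denote its value by $F^\star$, its labels by $k(i)$, its sizes by $n_k$ and its centroids by $c_k$. Define
$$a_i=\|v_i-c_{k(i)}\|,\qquad n=\max_k n_k\ge N/K,\qquad \tau=1/\sqrt{2n}.$$
Thus $\sum_i a_i^2=F^\star$.

## 3 Graph Signal Model

We observe
$$y^\ell=HBz^\ell+w^\ell,\qquad \ell=1,\dots,L,$$
where $B\in\mathbb R^{N\times R}$ is unknown. A centered vector $x$ is *$\psi$-sub-Gaussian* if $\|\langle u,x\rangle\|_{\psi_2}\le\psi(\mathbb E\langle u,x\rangle^2)^{1/2}$ for all $u$. The sequences $(z^\ell)$ and $(w^\ell)$ are independent of each other. Each is i.i.d., centered and $\psi$-sub-Gaussian, with covariance $I_R$ and $\sigma^2I_N$ respectively. Write
$$\overline C_y=HBB^\top H,\qquad C_y=\overline C_y+\sigma^2I,\qquad \widehat C_y=\frac1L\sum_\ell y^\ell(y^\ell)^\top .$$
Let $\overline V_K$ and $\widehat V_K$ contain the top $K$ eigenvectors of $\overline C_y$ and $\widehat C_y$. We consider two kinds of excitation.

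- **(F) Fixed.** $B$ is deterministic and $\beta_K(\overline C_y)>\beta_{K+1}(\overline C_y)$.
- **(R) Random.** $H$ is low-pass. The columns of $B$ are i.i.d., centered and $\psi$-sub-Gaussian with covariance $I_N/R$, independently of $(z^\ell,w^\ell)$.

In the *Gaussian case*, all these random vectors are Gaussian.

**Example 1.** Given a partition $\mathcal C$ into $K$ parts of size $n$, make each part a clique with edge weights $1/n$. Then $\mathcal L=I-P_{\mathcal C}$ and $F^\star=0$, and we may take $v_i=e_{k(i)}^\top/\sqrt n$. One diffusion step gives the low-pass filter
$$H=I-(1-\eta)\mathcal L=P_{\mathcal C}+\eta(I-P_{\mathcal C}),\qquad 0<\eta<1 .$$

## 4 Blind Community Detection

**Algorithm 1 (BlindCD).**

1. Compute $\widehat V_K$, with rows $\hat v_i$.
2. Find a $(1+\epsilon)$-optimal $K$-means partition of these rows, with centroids $\hat c_k$.
3. Give each node the label $\hat k(i)$ of its nearest centroid, and return the resulting partition $\widehat{\mathcal C}$.

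Step 3 does not appear in [1]. It cannot increase the $K$-means cost, and it is redundant if Step 2 returns an exact minimizer or a fixed point of Lloyd's algorithm.

### 4.1 First-order Bounds

Let $g_y=\beta_K(\overline C_y)-\beta_{K+1}(\overline C_y)$. For a low-pass filter, under two rank conditions and $\|\widehat C_y-\overline C_y\|<g_y$, Theorem 1 of [1] states that
$$\sqrt{F(\widehat{\mathcal C})}\le\sqrt{(1+\epsilon)F^\star}+(2+\epsilon)\sqrt{2K}\left(\frac{\gamma}{\sqrt{1+\gamma^2}}+\frac{\|\widehat C_y-\overline C_y\|}{g_y-\|\widehat C_y-\overline C_y\|}\right).\tag{1}$$
Here $\gamma$ is the tangent of the largest angle between $V_K$ and $\overline V_K$. It is bounded in [1] by $\eta$ times an alignment factor of $B$. In particular, $d(V_K,\overline V_K)\le\sqrt K\gamma/\sqrt{1+\gamma^2}$.

The last term of (1) does not vanish as $L\to\infty$, because $\|\widehat C_y-\overline C_y\|\to\sigma^2$. A small change to the argument removes this defect and gives a baseline that implies (1).

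**Proposition 1.** *If $e_y=\min_{s\in\mathbb R}\|\widehat C_y-\overline C_y-sI\|<g_y$, then*
$$\sqrt{F(\widehat{\mathcal C})}\le\sqrt{(1+\epsilon)F^\star}+(1+\sqrt{1+\epsilon})\Big(d(V_K,\overline V_K)+\frac{\sqrt K\,e_y}{g_y-e_y}\Big).$$

Both bounds charge for every displacement of a row, although most random displacements change no label.

### 4.2 Performance Analysis

Let $\Sigma\succeq0$ have eigenvalues $s_1\ge\dots\ge s_N$ and orthonormal eigenvectors $u_j$, with $\lambda=s_K>\mu=s_{K+1}$. Define
$$g=\lambda-\mu,\qquad q=\max_i\sum_{j>K}s_j\langle u_j,e_i\rangle^2\le\mu,\qquad \kappa(\Sigma)=\frac\lambda g,\qquad \omega(\Sigma)=\frac{\lambda q}{g^2}.\tag{2}$$
Under (F), set
$$b_i=\|e_i^\top(I-V_KV_K^\top)\overline V_K\|,\qquad \nu^2=\frac{\omega(C_y)}L,\qquad \chi^2=\frac{\kappa(C_y)^2}L .$$
Under (R), set $\kappa_0=2(1+\sigma^2/h_0^2)/(1-\eta^2)$ and
$$b_i=0,\qquad \nu^2=\frac{\bar\eta^2}{(1-\eta^2)^2R}+\frac{\kappa_0^2}L,\qquad \chi^2=\frac1{(1-\eta^2)^2R}+\frac{\kappa_0^2}L .$$
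If $\nu=0$, replace it by any positive number. The *bias* and the *error exponent* are
$$b=\Big(\sum_ib_i^2\Big)^{1/2},\qquad \mathcal I=\frac1{4n\nu^2}.$$
Under (F) we have $b=d(V_K,\overline V_K)$, and under (R) we have $b=0$.

**Theorem 1.** *Suppose that:*

1. *the signals follow Section 3, with either (F) or (R);*
2. *for some $t\ge K+\log N$, the numbers*
$$\theta=\sqrt{K/\mathcal I}+\chi\sqrt t,\qquad \zeta=\sqrt{1+\epsilon}\,\big(\sqrt{F^\star}+b+\sqrt K\,\theta\big)$$
*satisfy $\zeta\le c$.*

*Then there is an event $\mathcal G$ of probability at least $1-6e^{-t}$ such that*
$$\sqrt{\mathbb E[F(\widehat{\mathcal C})\mathbf 1_{\mathcal G}]}\le(1+C\zeta)(\sqrt{F^\star}+2b)+C\theta\,\frac K{\sqrt{\mathcal I}} .\tag{3}$$
*In the Gaussian case,*
$$\sqrt{\mathbb E[F(\widehat{\mathcal C})\mathbf 1_{\mathcal G}]}\le(1+C\zeta)(\sqrt{F^\star}+2b)+C\sqrt K\,e^{-(1-C\zeta)\mathcal I/2},\tag{4}$$
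*and, after a permutation of the output labels, every node satisfies*
$$\mathbb P\big(\mathcal G,\ \hat k(i)\ne k(i)\big)\le\exp\Big(-\mathcal I\Big(1-C\zeta-\frac{a_i+b_i}\tau\Big)_+^2\Big).\tag{5}$$

The proof is in Appendix A. Condition 2 asks that the graph have well-defined communities and that the eigenspace be estimated to a fixed accuracy. The noise power may exceed $g_y$. Since $F\le K$, removing $\mathbf 1_{\mathcal G}$ adds at most $6Ke^{-t}$ to the expectation.

The random eigenspace error can be of order $K/\sqrt{\mathcal I}$. Bound (3) multiplies it by the small factor $\theta$. Under (F), with the other parameters and $t$ fixed, this changes the additive sampling term from $L^{-1/2}$ to $L^{-1}$. Bound (4) makes it exponentially small. Under (R) there is no bias, so these gains also apply to the term containing $\gamma$ in (1). Finally, $\epsilon$ enters only through $\zeta$, so a constant-factor $K$-means algorithm gives leading constant one in front of $\sqrt{F^\star}$.

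For $0<\varrho<1$, define
$$m^\star(\varrho)=\frac{4n\varrho\log N}{(1-\varrho)^2}.$$

**Corollary 1.** *Consider the Gaussian case with $K,\epsilon$ and $\delta>0$ fixed, $N\to\infty$, and $\max_i(a_i+b_i)=o(N^{-1/2})$. Then $\mathbb P(\widehat{\mathcal C}=\mathcal C^\star)\to1$ if $N\varrho\to\infty$ and either:*

1. *(R) holds, $\varrho=\eta^2$, $R\ge(1+\delta)m^\star(\varrho)$ and $L/(\kappa_0^2N\log N)\to\infty$; or*
2. *(F) holds, $\varrho=\beta_{K+1}(C_y)/\beta_K(C_y)$ and $L\ge(1+\delta)m^\star(\varrho)$.*

**Example 2.** Take Example 1 with Gaussian signals, Gaussian $B$, fixed $K$, $\eta=N^{-1/4}$ and sufficiently large $L$. Corollary 1 gives exact recovery at rank $(1+\delta)(4/K)\sqrt N\log N$. On the other hand, $d(V_K,\overline V_K)^2\sim K^2/(4\mathcal I)$ in probability (Appendix A.2), and one misplaced node costs about $2/n$. At the same rank, (1) and Proposition 1 therefore allow on the order of $N/\log N$ misplaced nodes. Even at $R=N$ they allow on the order of $\sqrt N$.

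## 5 Limits of Blind Community Detection

All instances in this section come from Example 1, so $F^\star=0$. We begin with the exponent.

**Theorem 2.** *Fix $K$ and $\delta\in(0,1)$, and let $n\to\infty$. Consider either of the following Gaussian models, both of which have $b=0$:*

1. *(R), with $\varrho=\eta^2$, $m=R$ and arbitrary $L,\sigma$;*
2. *(F), with $B=\sqrt{1-\varrho}\,V_K$, $\sigma^2=\varrho$ and $m=L$.*

*Put $\mathcal I_0=m(1-\varrho)^2/(4n\varrho)$. If $m\to\infty$, $\mathcal I_0\to\infty$ and $(1+\delta)\mathcal I_0\le\log n$, then for every method there are true partitions for which*
$$\mathbb P\Big(F(\widehat{\mathcal C})\ge\tfrac18e^{-(1+\delta)\mathcal I_0}\Big)\to1 .$$
*If $N\varrho\to\infty$ and $m\le(1-\delta)m^\star(\varrho)$, the worst-case probability of exact recovery tends to zero for every method.*

On these instances $\mathcal I\sim\mathcal I_0$, provided $L$ is large enough in the first model. If also $m/\log N\to\infty$, then $\zeta\to0$ for fixed $\epsilon$ and $t=K+\log N$. By (4), BlindCD then achieves $F(\widehat{\mathcal C})\le e^{-(1-o(1))\mathcal I_0}$ with probability tending to one. Thus the exponent and both thresholds are sharp in the worst case.

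The lower bound on the rank remains valid when the $z^\ell$ are revealed, so it also covers the boosted method of [1]. The second model is, conditionally on the $z^\ell$, a Gaussian mixture of the kind studied in [12, 13].

Next, no method can avoid a first-order bias term for fixed excitations.

**Proposition 2.** *Let $b^2=j/n$ for an integer $1\le j\le n/2$. There are two instances of (F), each with $R=K$ and bias $b$, such that every method has $\mathbb E\sqrt{F(\widehat{\mathcal C})}\ge b\sqrt{1-b^2}$ on one of them, whatever $L$ and $\sigma$.*

Lastly, the exponential bound does not extend to all sub-Gaussian noise.

**Proposition 3.** *Let $K=2$, let $\epsilon$ be fixed, and let $N\ll L\ll N^{3/2}$. There are instances of (F) with bounded $\psi$, $b=0$ and $\theta^2\asymp1/\mathcal I\asymp N/L$ on which BlindCD has $\sqrt{F(\widehat{\mathcal C})}\ge c/\mathcal I$ with probability tending to one. This matches (3).*

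## 6 Conclusions

Random eigenspace errors cost BlindCD much less than a first-order analysis suggests. Their cost is of second order for sub-Gaussian signals and exponentially small for Gaussian signals, which determines the excitation rank needed for exact recovery. We have not determined the best constant in front of $b$, which lies between 1 and 2, or the weakest dependence on $K$ in Condition 2.

## Appendix A. Proof of Theorem 1

We use three lemmas, proved in the subsections below. The first is deterministic. Put
$$r_i=\|e_i^\top(I-V_KV_K^\top)\overline V_K\|+\|e_i^\top(I-\overline V_K\overline V_K^\top)\widehat V_K\|,$$
$$\phi=\sqrt{1+\epsilon}\,\big(\sqrt{F^\star}+d(V_K,\overline V_K)+d(\overline V_K,\widehat V_K)\big).$$

**Lemma 1.** *If $\phi\le1/8$, the output labels can be permuted so that $\hat k(i)\ne k(i)$ implies*
$$a_i+r_i\ge(1-4\phi)\tau,\qquad \|v_i-c_{\hat k(i)}\|\le(1+C\phi)(a_i+2r_i).$$

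For the other two lemmas, let $\widehat\Sigma=m^{-1}\sum_\ell x^\ell(x^\ell)^\top$, where the $x^\ell$ are i.i.d., centered and $\psi$-sub-Gaussian with covariance $\Sigma$ as in (2). Let $U,\widehat U$ contain the top $K$ eigenvectors of $\Sigma,\widehat\Sigma$, and put $\rho_i=\|e_i^\top(I-UU^\top)\widehat U\|$. Assume
$$t\ge K+\log N,\qquad \nu_0^2\ge\omega(\Sigma)/m,\qquad \sqrt N\nu_0+\kappa(\Sigma)\sqrt{t/m}\le\theta\le c.\tag{6}$$

**Lemma 2.** *On an event of probability at least $1-e^{-t}$,*
$$\beta_K(\widehat\Sigma)\ge\lambda-\tfrac g4,\qquad \beta_{K+1}(\widehat\Sigma)\le\mu+\tfrac g4,\qquad d(U,\widehat U)\le C\sqrt K\theta,\qquad \rho_i\le\rho_i'+\rho_i''\quad\forall i,$$
*where the nonnegative random variables $\rho_i',\rho_i''$ satisfy*
$$\mathbb E(\rho_i')^4\le CK^2\nu_0^4,\qquad \sum_i\mathbb E(\rho_i'')^2\le C\theta^2KN\nu_0^2.\tag{7}$$

**Lemma 3.** *For Gaussian samples, Lemma 2 holds on an event of probability at least $1-3e^{-t}$ with $\rho_i''=0$ and*
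$$\mathbb Ee^{s\rho_i'}\le\exp\big(s\sqrt K\nu_1+s^2\nu_1^2/2\big)\quad(s\ge0),\qquad \nu_1=(1+C\theta)\nu_0 .$$

**Step 1: the row errors.** The definitions and $N\le Kn$ give
$$N\nu^2\le\frac K{4\mathcal I},\qquad \frac{\tau^2}{\nu^2}=2\mathcal I,\qquad N\tau^2\le\frac K2,\qquad \frac K{\mathcal I}\le\theta^2 .\tag{8}$$
Given $B$, the signals are $\sqrt2\psi$-sub-Gaussian with covariance $C_y$, whose top eigenvectors are $\overline V_K$. Under (F), apply Lemma 2 to them, or Lemma 3 in the Gaussian case. Condition (6) follows from (8).

Under (R), first apply the same lemma to the $R$ columns of $\sqrt RHB$. Their covariance is $H^2$, with top eigenspace spanned by $V_K$, and their sample covariance is $\overline C_y$. Here $\kappa(H^2)=1/(1-\eta^2)$ and $\omega(H^2)=\bar\eta^2/(1-\eta^2)^2$. On the resulting event, with $\lambda=h_0^2$ and $\mu=\eta^2h_0^2$,
$$\kappa(C_y)\le1+\frac{\mu+g/4+\sigma^2}{g/2}\le\kappa_0,\qquad \omega(C_y)\le\kappa(C_y)^2\le\kappa_0^2 .$$
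On this event, condition on $B$ and apply the lemma to the signals with $\nu_0^2=\kappa_0^2/L$. Off the event, set the second-stage variables to zero. Add the variables from the two stages. Their values of $\nu_0^2$ sum to $\nu^2$.

In both cases we obtain an event $\mathcal G$ of probability at least $1-6e^{-t}$ on which
$$\phi\le C\zeta,\qquad r_i\le b_i+\rho_i'+\rho_i''.$$
Moreover, (7) holds with $\nu$ in place of $\nu_0$. In the Gaussian case, $\rho_i''=0$, and the tower property gives
$$\mathbb Ee^{s\rho_i'}\le\exp\big(s\sqrt{2K}\nu'+s^2\nu'^2/2\big),\qquad \nu'=(1+C\theta)\nu .$$
Chernoff's bound and (8) yield
$$\mathbb P(\rho_i'\ge x\tau)\le\exp\big(-\mathcal I((1-C\theta)x-\theta)_+^2\big).\tag{9}$$
Together with Lemma 1, this proves (5). Integrating (9), and using $\mathcal I\ge1$, gives
$$\mathbb E\big[(\rho_i')^2\mathbf 1\{\rho_i'\ge x\tau\}\big]\le C\tau^2e^{-\mathcal I(x-C\theta)^2},\qquad \tfrac13\le x\le1.\tag{10}$$

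**Step 2: only large row errors are charged.** Put $p_i=a_i+2b_i$, so that $\|p\|\le\sqrt{F^\star}+2b$. Define
$$\tilde\rho_i=(\rho_i'+\rho_i'')\,\mathbf 1\{\rho_i'+\rho_i''\ge(1-C\zeta)\tau-p_i\}.$$
On $\mathcal G$, Lemma 1 gives $\|v_i-c_{\hat k(i)}\|\le(1+C\zeta)(p_i+2\tilde\rho_i)$ for every node. Since $F(\widehat{\mathcal C})\le\sum_i\|v_i-c_{\hat k(i)}\|^2$, Minkowski's inequality shows that
$$\sqrt{\mathbb E[F(\widehat{\mathcal C})\mathbf 1_{\mathcal G}]}\le(1+C\zeta)\Big(\|p\|+2\Big(\sum_i\mathbb E\tilde\rho_i^2\Big)^{1/2}\Big).\tag{11}$$

**Step 3: summing over nodes.** If $p_i>\tau/2$, then (7) and (8) give
$$\mathbb E\tilde\rho_i^2\le CK\nu^2+2\mathbb E(\rho_i'')^2\le C\theta^2p_i^2+2\mathbb E(\rho_i'')^2.\tag{12}$$
If $p_i\le\tau/2$, the threshold in $\tilde\rho_i$ is at least $\tau/3$. Considering the larger of $\rho_i',\rho_i''$ gives $\tilde\rho_i\le2\rho_i''+2\rho_i'\mathbf 1\{\rho_i'\ge\tau/6\}$. Hence
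$$\mathbb E\tilde\rho_i^2\le C\,\mathbb E(\rho_i'')^2+CK^2\nu^4/\tau^2 .$$
By (7) and (8), $\sum_i\mathbb E\tilde\rho_i^2\le C\theta^2(\|p\|^2+K^2/\mathcal I)$. Substitution in (11) proves (3).

In the Gaussian case, keep (12) for $p_i>\tau/2$ and use (10) for the other nodes. If $\theta\tau<p_i\le\tau/2$, then
$$\mathbb E\tilde\rho_i^2\le C\tau^2e^{-\mathcal I/16}\le C\tau^2\theta^4\le C\theta^2p_i^2 .$$
If $p_i\le\theta\tau$, then $\mathbb E\tilde\rho_i^2\le C\tau^2e^{-(1-C\zeta)\mathcal I}$. The total is at most $C\theta^2\|p\|^2+CKe^{-(1-C\zeta)\mathcal I}$, and (11) proves (4). ∎

### A.1 Proof of Lemma 1

Let $O=(V_K^\top\overline V_K)(\overline V_K^\top\widehat V_K)$, a contraction. The identity
$$\widehat V_K=V_KO+(I-V_KV_K^\top)\overline V_K\overline V_K^\top\widehat V_K+(I-\overline V_K\overline V_K^\top)\widehat V_K$$
gives $\|\hat v_i-v_iO\|\le r_i$.

The two factors of $O$ have squared singular values at least $1-d(V_K,\overline V_K)^2$ and $1-d(\overline V_K,\widehat V_K)^2$. The square matrix with rows $\sqrt{n_k}c_k$ has Gram matrix $V_K^\top P_{\mathcal C^\star}V_K\succeq(1-F^\star)I$. Consequently $\sigma_{\min}(O)\ge1-\phi$, and for $k\ne l$,
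$$\|(c_k-c_l)O\|\ge(1-\phi)\Delta_{kl},\qquad \Delta_{kl}=\sqrt{1/n_k+1/n_l}\ge2\tau.\tag{13}$$

We have $\sum_i\|\hat v_i-c_{k(i)}O\|^2\le\phi^2/(1+\epsilon)$. Step 2 of the algorithm therefore ensures $\sum_i\min_j\|\hat v_i-\hat c_j\|^2\le\phi^2$. By the triangle inequality,
$$\sum_kn_k\min_j\|c_kO-\hat c_j\|^2\le4\phi^2.$$
So some centroid lies within $2\phi/\sqrt{n_k}$ of each $c_kO$. The radii for $k$ and $l$ sum to at most $3\phi\Delta_{kl}$, so these centroids are distinct by (13). Relabel them so that
$$\|\hat c_k-c_kO\|\le2\phi/\sqrt{n_k}.\tag{14}$$

Suppose $k(i)=k$ and $\hat k(i)=l\ne k$. Step 3 of the algorithm and (14) give
$$\|\hat v_i-c_lO\|\le\|\hat v_i-c_kO\|+3\phi\Delta_{kl}\le a_i+r_i+3\phi\Delta_{kl}.$$
With (13), this implies $(1-4\phi)\Delta_{kl}\le2(a_i+r_i)$, proving the first claim. The second follows from
$$(1-\phi)\|v_i-c_l\|\le a_i+2r_i+3\phi\Delta_{kl}\le(1+12\phi)(a_i+2r_i).\qquad∎$$

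### A.2 Proof of Lemma 2

We use the following result [18, Theorem 9]. For i.i.d. centered $\psi$-sub-Gaussian samples with covariance $\Sigma'$, effective rank $r=\operatorname{tr}\Sigma'/\|\Sigma'\|$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\widehat\Sigma'-\Sigma'\|\le C\|\Sigma'\|\Big(\sqrt{\tfrac{r+t}m}+\tfrac{r+t}m\Big).$$

In the eigenbasis $[U,U_\perp]$, write
$$\Sigma=\begin{pmatrix}\Lambda_1&0\\0&\Lambda_2\end{pmatrix},\qquad \widehat\Sigma=\begin{pmatrix}S&J^\top\\J&D\end{pmatrix},\qquad \widehat U=\begin{pmatrix}Q_1\\Q_2\end{pmatrix},$$
and put $\Omega=\Lambda_1-\mu I\succeq gI$. Note that $\operatorname{tr}\Lambda_2\le Nq$. The covariance of $(\Omega^{-1/2}U^\top x,\ g^{-1/2}U_\perp^\top x)$ has norm $\kappa=\kappa(\Sigma)\ge1$ and effective rank $r\le K+Nq/\lambda$. By (6), $\kappa\sqrt{(r+t)/m}\le2\theta$. Thus, with probability at least $1-e^{-t}$ and with $\theta_1=C\theta\le1/4$,
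$$\|\Omega^{-1/2}(S-\Lambda_1)\Omega^{-1/2}\|\le\theta_1,\qquad \|J\Omega^{-1/2}\|\le\theta_1\sqrt g,\qquad \|D-\Lambda_2\|\le\theta_1g.\tag{15}$$
On this event, $S\succeq(\lambda-\theta_1g)I$ and $D\preceq(\mu+\theta_1g)I$. Interlacing gives the two eigenvalue claims.

Let $\widehat\Lambda$ contain the top $K$ eigenvalues of $\widehat\Sigma$, and put $\widehat\Omega=\widehat\Lambda-\mu I\succeq\frac34gI$. The eigenvector equations are
$$SQ_1+J^\top Q_2=Q_1\widehat\Lambda,\qquad JQ_1+DQ_2=Q_2\widehat\Lambda.\tag{16}$$
For $Z=\Omega^{1/2}Q_1\widehat\Omega^{-1}$, the first equation becomes
$$\Omega^{-1/2}(S-\mu I)\Omega^{-1/2}Z=\Omega^{-1/2}Q_1-(J\Omega^{-1/2})^\top Q_2\widehat\Omega^{-1}.$$
Hence $\|Z\|\le2/\sqrt g$ by (15). Put $j_0=\|J\Omega^{-1/2}\|_F/\sqrt g\le\sqrt K\theta_1$. Since $\widehat\Lambda_{kk}I-D\succeq\frac12\widehat\Omega_{kk}I$, solving the second equation column by column gives
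$$d(U,\widehat U)=\|Q_2\|_F\le2\|J\Omega^{-1/2}Z\|_F\le4j_0\le C\sqrt K\theta .$$

Define the linear term $T$ by $T\Lambda_1-\Lambda_2T=J$. Entrywise comparison gives $\|T\Omega^{1/2}\|_F\le j_0\sqrt g$. By (16), the remainder $M=Q_2-TQ_1$ satisfies
$$M\widehat\Lambda-\Lambda_2M=(D-\Lambda_2)Q_2-T(S-\Lambda_1)Q_1-TJ^\top Q_2 .$$
Solving by columns, $\|M\|_F$ is at most the Frobenius norm of the right side multiplied by $\widehat\Omega^{-1}$. By (15) and the bounds on $Q_2$, $T$ and $Z$, each of the three terms contributes at most $C\theta j_0$. Therefore
$$\|M\|_F\le C\theta j_0.\tag{17}$$

Set $\rho_i'=\|e_i^\top U_\perp T\|$. Set $\rho_i''=\|e_i^\top U_\perp M\|$ on (15), and zero elsewhere. The $k$th entry of $e_i^\top U_\perp T$ is the average of $m$ independent copies of the centered variable
$$\big\langle U_\perp(s_kI-\Lambda_2)^{-1}U_\perp^\top e_i,\,x\big\rangle\,\langle u_k,x\rangle .$$
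The product of the variances of its two factors is at most $qs_k/(s_k-\mu)^2\le\omega(\Sigma)$. Its fourth moment is therefore at most $C\omega(\Sigma)^2$, and that of the average is at most $C\nu_0^4$. This proves the first part of (7).

Similarly, $\mathbb EJ_{jk}^2\le Cs_js_k/m$ for $k\le K<j$. Hence $\mathbb Ej_0^2\le CKNq\lambda/(mg^2)\le CKN\nu_0^2$, and (17) proves the second part. ∎

In Example 2, we have $\Lambda_1=\lambda I$ and $\Lambda_2=\mu I$, so $T=J/g$ and $j_0=\|T\|_F$. For fixed $K$ and $\theta\to0$, (17) and the law of large numbers give $\|Q_2\|_F^2\sim K(N-K)\lambda\mu/(mg^2)\sim K^2/(4\mathcal I)$ in probability, as claimed there.

### A.3 Proof of Lemma 3

We use three standard facts.

- **(i)** If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\ell^2$ and $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\ell^2/2}$ [19, Theorems 3.20 and 5.5].
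- **(ii)** If $\Xi$ is standard Gaussian with $K$ columns and $M$ is fixed, then $\mathbb E\|M\Xi\|\le\|M\|_F+\sqrt K\|M\|$ [20, Proposition 10.1].
- **(iii)** If $S',D'$ are symmetric and $\lambda_{\min}(S')-\lambda_{\max}(D')\ge\Gamma>0$, then $\|WS'-D'W\|\ge\Gamma\|W\|$, in both the spectral and Frobenius norms. To see this, shift both matrices so that $D'\succeq0$ and use the triangle inequality.

The plan is to bound each $\rho_i$ by the norm of an odd Lipschitz function of a Gaussian matrix.

**Conditioning.** In the eigenbasis, write the $N\times m$ data matrix as $X=\binom{A}{\Lambda_2^{1/2}\Xi}$, where $\Xi$ is standard Gaussian and independent of $A$. Multiply on the right by an orthogonal matrix depending only on $A$, so that $A=[A_0,0]$ with $A_0$ square. This leaves $\widehat\Sigma$ unchanged, and $\Xi=[\Xi_1,\Xi_2]$ remains standard Gaussian and independent of $A$.

Put $E_j=\Lambda_2^{1/2}\Xi_j$, and write $e_i^\top U_\perp\Lambda_2^{1/2}=\sqrt q\,\alpha_i^\top$ with $\|\alpha_i\|\le1$. Let $\mathcal F$ be the following event, determined by $(A,\Xi_2)$:
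$$\sigma_{\min}(A_0)^2\ge m(\lambda-\theta_1g),\qquad \|E_2\|^2\le m(\mu+\theta_1g),\qquad \max_i\|\alpha_i^\top\Xi_2\|\le(1+2\theta)\sqrt m .$$
The first two conditions follow from (15). By (i) and $\theta\sqrt m\ge\sqrt t$, the third fails with probability at most $Ne^{-2t}\le e^{-t}$.

By (i), (ii) and (6), with probability at least $1-e^{-t}$,
$$\|E_1\|\le\sqrt{Nq}+\sqrt{\mu K}+\sqrt{2\mu t}\le r_0:=3\theta g\sqrt{m/\lambda}.$$
The set $\mathcal K=\{\Xi_1:\|\Lambda_2^{1/2}\Xi_1\|\le r_0\}$ is closed, convex and symmetric. The event in the lemma is the intersection of (15), $\mathcal F$ and $\{\Xi_1\in\mathcal K\}$.

**An odd function.** Fix $(A,\Xi_2)$ in $\mathcal F$ and let $\Xi_1\in\mathcal K$. Then
$$X^\top X=\begin{pmatrix}S'&J'^\top\\J'&D'\end{pmatrix},\qquad S'=A_0^\top A_0+E_1^\top E_1,\quad J'=E_2^\top E_1,\quad D'=E_2^\top E_2 .$$
Fact (iii) applies with $\Gamma=(1-2\theta_1)mg$, and $\|J'\|\le3\theta mg$. By interlacing, the top $K$ eigenvalues are at least $\lambda_{\min}(S')$, and their eigenspace is unique.

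Let $Q'=\binom{Q_1'}{Q_2'}$ contain the corresponding orthonormal eigenvectors. Applying (iii) to $Q_2'(m\widehat\Lambda)-D'Q_2'=J'Q_1'$ gives $\|Q_2'\|\le6\theta$. Thus $W=Q_2'(Q_1')^{-1}$ exists, has norm at most $C\theta$, and satisfies
$$WS'-D'W=J'-WJ'^\top W.\tag{18}$$
Replacing $\Xi_1$ by $-\Xi_1$ conjugates $X^\top X$ by $\mathrm{diag}(I,-I)$, and so replaces $W$ by $-W$. Therefore
$$f_i(\Xi_1)=\alpha_i^\top\Xi_1+\alpha_i^\top\Xi_2W$$
is odd on $\mathcal K$. In the eigenbasis $\widehat U=XQ'(m\widehat\Lambda)^{-1/2}$, and $\alpha_i^\top\Xi Q'=f_iQ_1'$. Hence
$$\rho_i\le\sqrt{\frac q{m(\lambda-\theta_1g)}}\ \|f_i(\Xi_1)\|.\tag{19}$$

**Its Lipschitz constant.** Let $\partial$ denote the difference between the values at two points of $\mathcal K$. Subtract the two equations (18) and apply (iii):
$$\Gamma\|\partial W\|_F\le(1+C\theta^2)\|\partial J'\|_F+C\theta\|\partial S'\|_F+C\theta^2mg\|\partial W\|_F .$$
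Since $\|\partial E_1\|_F\le\sqrt\mu\|\partial\Xi_1\|_F$, we have
$$\|\partial J'\|_F\le\sqrt m(\mu+\theta_1g)\|\partial\Xi_1\|_F,\qquad \|\partial S'\|_F\le2r_0\sqrt\mu\|\partial\Xi_1\|_F\le6\theta g\sqrt m\|\partial\Xi_1\|_F .$$
So $W$ has Lipschitz constant at most $(1+C\theta)(\mu/g+C\theta)/\sqrt m$. It follows that $f_i$ has Lipschitz constant at most $(1+C\theta)(1+\mu/g)=(1+C\theta)\kappa$.

**Concentration.** The nearest-point projection $\pi$ onto $\mathcal K$ is odd and 1-Lipschitz. On $\mathcal F$, define $\rho_i'$ as the right side of (19) evaluated at $\pi(\Xi_1)$. Elsewhere set $\rho_i'=0$.

Conditionally on $(A,\Xi_2)$, this is the norm of an odd $\mathbb R^K$-valued function of $\Xi_1$ with Lipschitz constant at most $(1+C\theta)\kappa\sqrt{q/(m\lambda)}\le\nu_1$. Its coordinates have mean zero, so (i) bounds the conditional mean of $\rho_i'$ by $\sqrt K\nu_1$. Applying (i) to $\rho_i'$ gives the stated exponential moment bound, which also implies (7). ∎

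## Appendix B. Proof of Corollary 1

Take $t=K+\log N$. In both cases the relevant $\omega$ is at most $\varrho/(1-\varrho)^2$. Hence $\mathcal I\ge(1+\delta-o(1))\log N$. Also $\chi^2t=O(1/(n\varrho))+o(1)\to0$, and $F^\star,b\to0$. Thus $\zeta\to0$. Summing (5) over the nodes bounds the failure probability by $6e^{-t}+N^{-\delta+o(1)}$. ∎

## Appendix C. Proof of Theorem 2

Let $X$ have $m$ independent $\mathcal N(0,P_{\mathcal C}+\varrho(I-P_{\mathcal C}))$ columns. In the second model, $X$ is the data matrix. In the first, the data and the $z^\ell$ can be simulated from $X=\sqrt RHB$ without knowing $\mathcal C$. It therefore suffices to treat methods that observe $X$. Such a method may discard columns, so the last claim follows from the first with $m=\lfloor(1-\delta)m^\star(\varrho)\rfloor$.

**A prior.** Let $s=\lfloor e^{(1+\delta)\mathcal I_0}\rfloor\le n$, so $s\to\infty$. Fix $\lfloor n/s\rfloor$ disjoint blocks of $2s$ nodes. Independently in each block, assign a uniformly chosen half to community 1 and the rest to community 2. Give the remaining nodes fixed labels so that all communities have size $n$. The covariance determinant is constant over these partitions, so the likelihood is an increasing function of $\|P_{\mathcal C}X\|_F^2$.

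**No block can be recovered.** Given $\mathcal C$, the rows of $X$ can be represented as
$$X_i=A_{k(i)}/\sqrt n+\sqrt\varrho\,(\xi_i-\bar\xi_{k(i)}).$$
Here the $A_k,\xi_i$ are independent standard Gaussian vectors in $\mathbb R^m$, and $\bar\xi_k$ is the average over community $k$.

Fix a block, and take $i\in\mathcal C_1$ and $j\in\mathcal C_2$ in it. Put $u=A_1-A_2$ and $e_{ij}=\sqrt\varrho(\xi_j-\bar\xi_2-\xi_i+\bar\xi_1)$. Swapping the two labels adds $(X_j-X_i)/\sqrt n$ to $A_1$ and subtracts it from $A_2$. It therefore changes $\|P_{\mathcal C}X\|_F^2=\sum_k\|A_k\|^2$ by $2/n$ times
$$\sqrt n(1-2/n)\langle u,e_{ij}\rangle+\|e_{ij}\|^2-(1-1/n)\|u\|^2.\tag{20}$$

We have $\|u\|^2=2m+O_P(\sqrt m)$. Given $u$, the variables $\langle\xi_i,u/\|u\|\rangle$ are independent standard normals, and their community averages are $o_P(1)$. The maximum of $s$ such normals is $(1+o_P(1))\sqrt{2\log s}$. So the maximum over $i,j$ of the first term of (20) is $(1+o_P(1))M_0$, where
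$$M_0=4\sqrt{n\varrho m\log s}=\big(2\sqrt{1+\delta}+o(1)\big)m(1-\varrho).$$

Each $e_{ij}$ is $\mathcal N(0,2\varrho(1-1/n)I_m)$. Apply $\mathbb P(\chi_m^2\le m-2\sqrt{mx})\le e^{-x}$ [21, Lemma 1] with $x=3\log s$ to all $s^2$ pairs. With probability tending to one, the last two terms of (20) are uniformly at least
$$-2m(1-\varrho)-O(\varrho\sqrt{m\log s})-O_P(\sqrt m).$$
Both error terms are $o_P(M_0)$. For the second, write $\sqrt m=\varrho\sqrt m+(1-\varrho)\sqrt m$ and use the two expressions for $M_0$.

Thus, with probability tending to one, some swap strictly increases the likelihood. If all labels outside the block are revealed, maximum likelihood is the best rule for finding its labels. Hence every rule finds them with probability $o(1)$. The probability of finding the unordered split is at most twice as large. By Markov's inequality, any method splits at least half of the blocks incorrectly, with probability tending to one.

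**The cost of these errors.** Call a node *good* if $v_i$ is at distance less than $\tau$ from the mean of the rows of $V_K$ in its output cluster. Suppose $F(\widehat{\mathcal C})<1/2=n\tau^2$. Then every true community contains a good node.

The $K$ open balls of radius $\tau$ around the points $e_k^\top/\sqrt n$ are disjoint, so each contains exactly one output mean. Two good nodes are therefore clustered together exactly when they belong to the same community. Every incorrectly split block must contain a node that is not good, and this node costs at least $\tau^2$. Consequently, with probability tending to one,
$$F(\widehat{\mathcal C})\ge\min\Big\{\frac12,\frac{\lfloor n/s\rfloor}{4n}\Big\}\ge\frac1{8s}.$$
Some partition in the support of the prior attains at least the average probability of this event. ∎

## Appendix D. Proofs of the Propositions

### D.1 Proof of Proposition 1

For any orthogonal projector $P$, splitting $U=U'U'^\top U+(I-U'U'^\top)U$ gives
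$$\|(I-P)U\|_F\le\|(I-P)U'\|_F+d(U,U').$$
Put $d_0=d(V_K,\widehat V_K)$. Applying this inequality before and after using $(1+\epsilon)$-optimality gives
$$\sqrt{F(\widehat{\mathcal C})}\le\sqrt{1+\epsilon}\,\|(I-P_{\mathcal C^\star})\widehat V_K\|_F+d_0\le\sqrt{1+\epsilon}\,(\sqrt{F^\star}+d_0)+d_0 .$$
Shifting $\widehat C_y$ by $sI$ preserves its eigenvectors. The Davis–Kahan bound in [1, Proposition 2], applied to the shifted matrix, bounds the sine of the largest angle between $\overline V_K$ and $\widehat V_K$ by $e_y/(g_y-e_y)$. The triangle inequality for $d$ completes the proof. ∎

### D.2 Proof of Proposition 2

Obtain $\mathcal C'$ from $\mathcal C$ by exchanging $j$ nodes of community 1 with $j$ nodes of community 2. Let $u=(\mathbf 1_{\mathcal C_1}-\mathbf 1_{\mathcal C_2})/\sqrt{2n}$, and define $u'$ likewise. The ranges of $V_K$ and $V_K'$ are $\mathcal W\oplus\mathbb Ru$ and $\mathcal W\oplus\mathbb Ru'$ for a common subspace $\mathcal W$ orthogonal to $u$ and $u'$. Moreover, $\langle u,u'\rangle=1-2b^2$.

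Let $\overline V_K$ be an orthonormal basis of $\mathcal W\oplus\mathbb R(u+u')$. It is at distance $b$ from both ranges, while $d(V_K,V_K')=2b\sqrt{1-b^2}$. In each instance choose $B=H^{-1}\overline V_K$. The observations then have the same law in both.

For any output, enlarge the span of its indicators to a $K$-dimensional space, with orthonormal basis $U$. The square roots of its two costs sum to at least
$$d(V_K,U)+d(U,V_K')\ge2b\sqrt{1-b^2}.$$
Taking expectations proves the claim. ∎

### D.3 Proof of Proposition 3

Take $B=V_K$, Gaussian $z^\ell$, and $t=K+\log N$. Let $u$ be as in D.2, and put $j=\lfloor n(N/L)^2/\pi^2\rfloor$. Then $j\to\infty$ and $j=o(n)$. Choose disjoint sets $S_+,S_-\subset\mathcal C_1$ of size $j$, and put $x=(\mathbf 1_{S_+}-\mathbf 1_{S_-})/\sqrt{2j}$. This unit vector is orthogonal to $V_K$. Let $\Pi$ project onto the orthogonal complement of the span of $V_K$ and $x$.

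For a standard Gaussian $\xi\in\mathbb R^N$, define the noise by
$$w=(I-\Pi)\xi+\varsigma\,\Pi\xi,\qquad \varsigma=\sqrt2\cdot\mathbf 1\{\langle u,\xi\rangle\langle x,\xi\rangle>0\}.$$
It is centered and sub-Gaussian with covariance $I$. Hence $C_y=I+P_{\mathcal C}$, we may take $\overline V_K=V_K$, and $\theta^2\asymp1/\mathcal I\asymp N/L$.

Use the notation of A.2, with $\Lambda_1=2I$ and $\Lambda_2=I$. On (15), $\widehat\Lambda=2I+O(\theta)$, and substituting the second equation of (16) into itself gives
$$Q_2(\widehat\Lambda-I)=\big(J+(D-I)J\big)Q_1+O(\theta^3).$$
In the direction $x$, the row of $J$ is $O_P(L^{-1/2})=o_P(N/L)$. The corresponding row of $(D-I)J$ is
$$O_P(1/L)+\frac1{L^2}\sum_{\ell,\ell'}\langle x,y^\ell\rangle\langle\Pi y^\ell,\Pi y^{\ell'}\rangle(y^{\ell'})^\top V_K .$$
Condition on the vectors $(I-\Pi)\xi^\ell$ and $z^\ell$. Each entry of the normalized double sum is then a sum of $N-3$ independent products of Gaussians, each of variance $O_P(L^{-2})$. Applying the law of large numbers to its conditional mean shows that the double sum equals
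$$\frac NL\Big(\mathbb E\big[\varsigma^2\langle x,y\rangle y^\top V_K\big]+o_P(1)\Big)=\frac NL\Big(\frac2\pi u^\top V_K+o_P(1)\Big).$$
Therefore $x^\top\widehat V_K=\frac{2N}{\pi L}u^\top V_KQ_1+o_P(N/L)$.

Now $c_1-c_2=2\tau u^\top V_K$, and our choice of $j$ gives $2N/(\pi L\sqrt{2j})\sim2\tau$. Uniformly over $i\in S_-$,
$$\hat v_i=c_2Q_1+e_i^\top\Pi\widehat V_K+o_P(\tau).$$
The law of the data is invariant under rotations of the range of $\Pi$. On the invariant event $\{d(V_K,\widehat V_K)\le C\theta\}$, the middle term thus has mean square at most $C\theta^2/(N-3)=o(\tau^2)$. By Markov's inequality and (14), with $O=Q_1$, all but $o_P(j)$ nodes of $S_-$ receive label 2.

By Lemma 1, only $o_P(n)$ nodes are mislabeled in total. With probability tending to one, output cluster 2 therefore contains at least $j/2$ nodes of each true community. Its cost is at least $(j/4)\|c_1-c_2\|^2=j/(2n)\asymp\mathcal I^{-2}$. ∎
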